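# Partially factorized variational inference for mixed models with random slopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Partially factorized variational inference treats a few collapsed parameters exactly and factorizes the rest. For two crossed random intercepts under a balanced random design, collapsing the fixed effects is known to give dimension-free uncertainty quantification. We ask what must be collapsed when there are random slopes. If two factors have slopes on each other's attributes, collapsing the usual fixed effects fails as badly as mean-field, even for complete designs. Adding the cross-level interactions repairs this. More generally, we prove that a bounded number of directions, computed from the design, is enough. This holds for any number of factors, bounded nondegenerate covariates, dependent factors of bounded density ratio, arbitrary level frequencies and any sparsity. For two factors, the approximation then asymptotically retains at least a fraction $1-\{\rho/(1+\rho)\}^{1/2}-\epsilon$ of the variance of every linear function, where $\rho$ is the largest ratio of random-effect to residual variance in one observation. The constant is sharp: for sparse designs, no collapsed set of sublinear size does better.

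## 1. Introduction

Mixed models with crossed factors often let each factor modify the effect of covariates. When subjects respond to items, for example, it is common to give subjects random slopes on item attributes and items random slopes on subject attributes (Barr et al., 2013). Models with crossed slopes are also used for customers and products, with very many levels (Ghandwani et al., 2023).

Goplerud et al. (2025), henceforth GPZ, proposed partially factorized variational inference for large mixed models. They measure accuracy by the uncertainty quantification fraction, the smallest ratio of variational to target variance over linear functions. They also show that this quantity determines the speed of coordinate ascent. Their positive results concern two random intercepts under exactly balanced designs. When no factor is nested in another, they recommend collapsing only the fixed effects, and their experiments suggest that this remains adequate with random slopes.

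In this article we determine what has to be collapsed in the presence of slopes. Section 3 shows that the recommendation can fail without any nesting. In a complete design with 100 subjects and 100 items, it can understate a variance by a factor of 101. The cause is a set of directions that two factors can trade without changing the fit. Theorem 1 gives a population condition under which collapsing the fixed effects does suffice, and Corollary 1 identifies the missing terms as cross-level interactions.

General covariates and dependent factors can create further directions of this kind, and their number might be expected to grow with the model. Our main result, Theorem 2, shows that it does not. Collapsing $O(\epsilon^{-2})$ directions brings the uncertainty quantification fraction within $\epsilon$ of an explicit constant, whatever the numbers of observations and levels. Theorem 3 shows that, for sparse designs, collapsing $o(n)$ directions cannot improve on that constant.

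Section 5 discusses related work. The proofs of the theorems are in the Supplement.

## 2. Mixed models and partial factorization

We consider Gaussian responses with $K\ge2$ factors and linear predictors
$$
\eta_i=x_i^T\beta+\sum_{k=1}^K w_{i,k}^T\alpha_{k,g_k(i)},\qquad i=1,\dots,n .
$$
Here $x_i\in\mathbb R^{D_0}$, $w_{i,k}\in\mathbb R^{D_k}$, and $g_k(i)$ is one of the $G_k$ levels of factor $k$. In matrix form, $\eta=X\beta+Z\alpha$. The prior on $\beta$ is flat and $X$ has full column rank.

As in Section 6 of GPZ, the variational factor for the variance parameters is held fixed, so the target $\pi$ for $\theta=(\beta,\alpha)$ is Gaussian. We rescale so that the residual variance is one and the prior is $\alpha\sim\mathcal N(0,I)$. Then $|w_{i,k}|^2$ is the variance that factor $k$ contributes to observation $i$, relative to the residual variance. The marginal precision of $\alpha$ under $\pi$ is
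$$
M=I+Z^T\Pi_nZ,\qquad \Pi_n=I-X(X^TX)^{-1}X^T .
$$
Let $M_D$ be the block-diagonal part of $M$, with one block per factor. For a vector $b$ of the same shape as $\alpha$, we write $b_v$ for its part at level $v$, and $b^{(k)}$ for $b$ with all factors except $k$ set to zero.

Choose subspaces $L_k\subseteq\mathbb R^{G_kD_k}$ and put $\mathcal L=L_1\oplus\dots\oplus L_K$. The collapsed block $\theta_{\mathcal C}$ consists of $\beta$ and the projection of $\alpha$ on $\mathcal L$. Let $\theta_k$ be the component of $\alpha_k$ orthogonal to $L_k$. We denote by $q_{\mathcal L}$ the minimizer of $\mathrm{KL}(q\Vert\pi)$ among distributions
$$
q(\theta_{\mathcal C}\mid\theta_1,\dots,\theta_K)\prod_{k=1}^K q(\theta_k).
$$
This is the family of GPZ after a rotation within each factor. The approximation $q_0$, with $\mathcal L=\{0\}$, collapses only the fixed effects.

The uncertainty quantification fraction is
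$$
UQF(q\Vert\pi)=\inf_{u\neq0}\frac{\mathrm{var}_q(u^T\theta)}{\mathrm{var}_\pi(u^T\theta)}.
$$
The optimizer $q_{\mathcal L}$ has the exact conditional law for $\theta_{\mathcal C}$. Its precision for $(\theta_1,\dots,\theta_K)$ is the block-diagonal part of their marginal precision under $\pi$. As in the proof of Proposition 3 of GPZ, it follows that
$$
UQF(q_{\mathcal L}\Vert\pi)=\inf_{b\notin\mathcal L}\frac{M_{\mathcal L}(b)}{\sum_kM_{\mathcal L}(b^{(k)})},\qquad M_{\mathcal L}(b)=\min_{c\in\mathcal L}\,(b+c)^TM(b+c). \tag{1}
$$
The value is one if everything is collapsed.

## 3. Failure without nesting

We call the columns of $X$, together with the vectors $Zc$ for $c\in\mathcal L$, the collapsed columns.

**Proposition 1.** *Suppose that $Zb$ lies in the column space of $X$. Let $R_k$ be the residual sum of squares from regressing $Zb^{(k)}$ on the collapsed columns. Then, for every design,*
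$$
UQF(q_{\mathcal L}\Vert\pi)\le \|b\|^2\Big/\sum_kR_k .
$$

*Proof.* In (1), $M_{\mathcal L}(b)\le b^TMb=\|b\|^2$ and $M_{\mathcal L}(b^{(k)})\ge R_k$. ∎

Suppose that subject $g$ has attribute $u_g$, item $h$ has attribute $u'_h$, and each factor has a slope on the other's attribute. Raise the slope of every subject $g$ by $u_g$ and lower the slope of every item $h$ by $u'_h$. The predictors change by $u_gu'_h-u'_hu_g=0$. Proposition 1 applies, and each $R_k$ is of order $n$ unless the collapsed columns nearly contain the product $u_gu'_h$.

For an exact example, take a complete $G\times G$ design with one observation per cell. Let the attributes be balanced with values $\pm1$, and let all random intercepts and slopes be independent with unit variance. With fixed effects $1,u,u'$, the off-diagonal block of $M$ has rank one and singular value $G$. In the corresponding directions the diagonal blocks equal $G+1$. Hence
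$$
UQF(q_0\Vert\pi)=1/(G+1).
$$
This is the order $G/n$ that Theorem 2 of GPZ gives for mean-field. If $uu'$ is added to the fixed effects, the off-diagonal block vanishes and $UQF(q_0\Vert\pi)=1$.

In the voter turnout models of GPZ, the random slopes are all on income. No two factors have slopes on each other's attributes, so those experiments do not meet this problem.

## 4. Scalability theory for random designs and practical guidance

### 4.1. Framework

We draw the rows of the design from a finite population. Each unit $\omega$ has levels $g_k(\omega)$ and covariates $x(\omega)$ and $w_k(\omega)$. Levels of different factors are regarded as distinct, and $p_v>0$ is the probability of level $v$.

The population and the $G_k$ may change arbitrarily with $n$. The numbers $K$, $D_k$, $\rho_k$, $\Lambda$, $\delta$ and $\epsilon$ are fixed. "With high probability" means with probability tending to one as $n\to\infty$.

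**Assumption 1 (Random designs).** The rows $\omega_1,\dots,\omega_n$ are independent draws from a distribution $P$. There are constants $\rho_1\ge\dots\ge\rho_K>0$ and $\Lambda\ge1$ such that:

(i) $|w_k|^2\le\rho_k$, and $E(w_kw_k^T\mid g_k=v)\succeq(\rho_k/\Lambda)I$ for every level $v$ of factor $k$;

(ii) $P(g_1=v_1,\dots,g_K=v_K)\le\Lambda\,p_{v_1}\cdots p_{v_K}$ for all $v_1,\dots,v_K$.

Covariates may depend on all the levels in any way compatible with (i). Part (ii) allows dependence between factors, but excludes nesting within a factor that has many levels. The frequencies $p_v$ are unrestricted and may, for instance, follow a power law.

For $\delta\in(0,1]$, let $\lambda_*(\delta)$ be the solution $\lambda\in(0,1/(1+\rho_1))$ of
$$
\frac{\delta}{\lambda}=1+\sum_{k=1}^K\tau_k-\delta\tau_K,\qquad \tau_k=\frac{\rho_k}{1-\lambda-\lambda\rho_k}. \tag{2}
$$
It exists and is unique, because the left side decreases from infinity and the right side increases to infinity. It satisfies $\lambda_*(\delta)\ge\delta/(2+2\sum_k\rho_k)$, and it tends to $\delta$ as $\rho_1\to0$. For $K=2$,
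$$
\lambda_*(1)=1-\left(\frac{\rho_1}{1+\rho_1}\right)^{1/2}.
$$

### 4.2. Collapsing the fixed effects

In $L^2(P)$, let $\mathcal H_k$ be the space of functions $\omega\mapsto w_k(\omega)^Tb_{g_k(\omega)}$, which are the predictors that factor $k$ can produce. Let $\mathcal F$ be the span of the fixed-effect covariates and $\Pi$ the projection on $\mathcal F^\perp$.

**Assumption 2.** Within each factor, the level probabilities differ by a ratio of at most $\Lambda$. When the fixed-effect covariates are normalized so that $E(xx^T)=I$, they satisfy $|x|^2\le\Lambda$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose that, for some $\delta\in(0,1]$,*
$$
\Big\|\Pi\sum_kf_k\Big\|^2\ge\delta\sum_k\|f_k\|^2\quad\text{whenever } f_k\in\mathcal H_k \text{ and } f_k\perp\mathcal H_k\cap\mathcal F. \tag{3}
$$
*Then, for every $\epsilon>0$, with high probability*
$$
UQF(q_0\Vert\pi)\ge\lambda_*(\delta)-\epsilon .
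$$
*If $np_v\ge\log^2n$ for all $v$, then $\lambda_*(\delta)$ can be replaced by $\delta$.*

Condition (3) says that the factors can cancel one another only through predictors that are already collapsed. It involves neither $n$ nor the realized design. The theorem shows that sampling costs at most a constant factor, even when many levels have fewer observations than parameters.

We now formalize the setting of Section 3. For $k\ne l$, let $U_{kl}$ be a space of functions of $g_k$ that contains the constants. It consists of the attributes of factor $k$ on which factor $l$ has slopes. We say that the model has *attribute slopes* if $g_1,\dots,g_K$ are independent and the entries of each $w_l$ form a basis of $\sum_{k\ne l}U_{kl}$. Let $\mathcal P_{kl}$ be the span of the products $uu'$ with $u\in U_{kl}$ and $u'\in U_{lk}$.

**Corollary 1.** *Consider a model with attribute slopes under Assumptions 1 and 2.*

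*(a) If $\mathcal F=\sum_{k\ne l}U_{kl}$, and for some pair both $U_{kl}$ and $U_{lk}$ contain nonconstant functions, then*
$$
UQF(q_0\Vert\pi)=O_P\{(G_k+G_l)/n\}.
$$
*The same bound holds for any $\mathcal F$ and any $q_{\mathcal L}$ with $D_0+\dim\mathcal L<\dim\mathcal P_{kl}$.*

*(b) If $\mathcal F=\sum_{k<l}\mathcal P_{kl}$, then $UQF(q_0\Vert\pi)\ge\lambda_*(1)-\epsilon$ with high probability. If also $np_v\ge\log^2n$ for all $v$, then $UQF(q_0\Vert\pi)\to1$ in probability.*

For two factors, therefore, $D_1D_2$ collapsed parameters are necessary and sufficient. The intercept and the attributes provide only $D_1+D_2-1$ of them.

### 4.3. A bounded collapsed set suffices

Condition (3) can fail for other reasons. The factors may be strongly associated, or a fixed covariate may be the sum of a subject attribute and an item attribute. The next result needs neither (3) nor Assumption 2.

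Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $M_D^{-1}M$. Let $\mathcal L_r$ be the span of the blocks $b^{(k)}$ of its first $r$ eigenvectors, or the whole space if there are at most $r$. Then $\dim\mathcal L_r\le Kr$.

**Theorem 2.** *For every design, $UQF(q_{\mathcal L_r}\Vert\pi)\ge\min(1,\lambda_{r+1})$. Under Assumption 1, for $\epsilon>0$ and $r=KD_0+\lceil4K^2\Lambda^6/\epsilon^2\rceil$, with high probability*
$$
UQF(q_{\mathcal L_r}\Vert\pi)\ge\lambda_*(1)-\epsilon .
$$
*If $np_v\ge\log^2n$ for all $v$, then $\lambda_*(1)$ can be replaced by $1$.*

Dependence among factors and covariates thus affects the number of directions to collapse, but not the accuracy guaranteed afterwards. Since $r$ is bounded, each block update involves a block-diagonal matrix with a correction of bounded rank. An iteration therefore has cost linear in the numbers of observations and parameters. By Theorem 1 of GPZ, random scan coordinate ascent also converges at a dimension-free rate.

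For sparse designs, collapsing many more directions gives no further gain.

**Theorem 3.** *Let the rows be independent draws from a distribution that satisfies Assumption 1(ii) and $1/\Lambda\le np_v\le\Lambda$ for all $v$. Suppose that*
$$
P\big(|w_k|^2\ge\rho_k\text{ for all }k<K,\ |w_K|^2\ge1/\Lambda\big)\ge1/\Lambda. \tag{4}
$$
*For every $\epsilon>0$ there is $c>0$ such that, with high probability,*
$$
\sup_{\dim\mathcal L\le cn}UQF(q_{\mathcal L}\Vert\pi)\le\lambda_*(1)+\epsilon .
$$

When the covariate bounds are attained as in (4), Theorems 2 and 3 identify the best accuracy exactly. If $r_n\to\infty$ and $r_n=o(n)$, then
$$
\sup_{\dim\mathcal L\le r_n}UQF(q_{\mathcal L}\Vert\pi)\longrightarrow\lambda_*(1)\quad\text{in probability.}
$$
Continuous covariates are handled by applying Theorem 3 with slightly smaller $\rho_k$. Theorem 3 also shows why covariates must be bounded. If $K=2$ and (4) holds for every $\rho_1$, with $\Lambda$ depending on $\rho_1$, then the supremum tends to zero.

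The limit does not depend on the mean counts $n/G_k$. This contrasts with exactly balanced random intercepts, for which Theorem 4 of GPZ gives a bound that approaches one as those counts increase. The difference comes from small isolated groups of observations. These are exponentially rare in the mean counts, so with large counts the limit will be visible only for very large $n$.

### 4.4. Practical recommendations

When two factors have slopes on each other's attributes, we recommend including the products of those attributes among the fixed effects.

If the model must stay unchanged, or its covariates have no such structure, one can use $\mathcal L_r$ instead. This changes only the variational family. The eigenvectors can be sought by Lanczos iteration, since multiplication by $M_D^{-1}M$ has linear cost. The value of $r$ in Theorem 2 is conservative. In practice $r$ can be increased until $\lambda_{r+1}$, which is a lower bound on the accuracy for the design at hand, is acceptable.

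## 5. Connections to other work

Besides GPZ, the closest work is the complexity theory for crossed random intercepts. It covers collapsed Gibbs sampling (Papaspiliopoulos et al., 2020), backfitting (Ghosh et al., 2022) and conjugate gradients (Pandolfi et al., 2024). Its explicit dimension-free rates rest on balance or on growing numbers of observations per level. Ghandwani et al. (2023) develop scalable algorithms for crossed random slopes. We know of no earlier bound on the accuracy of partial factorization with slopes, or on the best accuracy over all collapsed sets.

For two factors with attribute slopes, $Z$ is the bipartite rigidity matrix of Kalai et al. (2016), which also arises in matrix completion (Singer & Cucuringu, 2010). The directions in Section 3 are its trivial motions. Condition (3) is a quantitative absence of concurvity, in the sense of Buja et al. (1989). The deterministic part of Theorem 2 adapts deflation (Nicolaides, 1987).

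For two random intercepts of equal variance, the matrix in our proof is a centred Bethe Hessian (Saade et al., 2014). Dall'Amico et al. (2020) argue heuristically that the adjacency matrix of a sparse graph, normalized by degrees plus $\tau$, has bulk eigenvalues at most $(1+\tau)^{-1/2}$. This is our $1-\lambda_*(1)$ with $\tau=1/\rho_1$. Le et al. (2017) prove bounds of this kind with unspecified constants. Stephan & Zhu (2025) analyse the Bethe Hessian at the value of its parameter determined by the mean degree.

Our proof combines the orthogonal expansion of Poisson functionals (Last & Penrose, 2011) with polynomial extrapolation. The idea of extrapolating in the size of a random matrix is due to Chen et al. (2024), and Bowen (2026) uses it to relate outliers of regular block models to a population operator. Here we apply it to the coefficients of the expansion that contain two cycles, and treat the others by a direct positivity argument.

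## 6. Limitations and future work

Like the theory of GPZ, our results hold the variance parameters fixed. They do not cover binomial responses, whose Polya–Gamma weights depend on the whole data set, or deeply nested interactions, which violate Assumption 1(ii). We have not analysed the effect of computing $\mathcal L_r$ approximately, and we report no numerical experiments. The best accuracy for unbounded counts below $\log^2n$ is bounded below by Theorem 2, but is not determined here.

# Supplementary material

## A. Proofs of main results

### A.1. A sampling theorem and a population inequality

Define $J_\omega b=(w_k(\omega)^Tb_{g_k(\omega)})_{k=1}^K\in\mathbb R^K$. Let $A=A^T$ and $\Gamma(\omega,\omega')=\Gamma(\omega',\omega)^T$ be $K\times K$ matrices whose norms are bounded by a constant. For $z\in L^2(P)^K$ put
$$
\mathcal A(z)=E\{z(\omega)^TAz(\omega)\}+E\{z(\omega)^T\Gamma(\omega,\omega')z(\omega')\},
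$$
where $\omega$ and $\omega'$ are independent draws from $P$. The following theorem is proved in Section B.

**Theorem 4.** *Let Assumption 1 hold. Suppose that*
$$
a^TAa+\sum_{k\ne j}a_k^2/\rho_k\ge0\qquad\text{for all }a\in\mathbb R^K\text{ and all }j, \tag{5}
$$
$$
\mathcal A(f+\xi)+\sum_k\|\xi_k\|^2/\rho_k\ge0\qquad\text{for all }f_k\in\mathcal H_k,\ \xi_k\in L^2(P). \tag{6}
$$
*Let $\epsilon\in(0,1)$. With probability $1-O(n^{-1/4})$, every $b$ satisfies, with $z_i=J_{\omega_i}b$,*
$$
\sum_iz_i^TAz_i+\frac1n\sum_{i\ne j}z_i^T\Gamma(\omega_i,\omega_j)z_j+\|b\|^2\ge-\sum_v\Big(\epsilon+\frac{2np_v}{\log^4n}\Big)|b_v|^2 .
$$

We apply it with $\lambda=\lambda_*(\delta)$ and $A=(11^T-\lambda I)/(1-\lambda)$. Define
$$
\psi(s)=\frac{s}{1+\sum_k\tau_k-s\tau_K},\qquad 0\le s\le K.
$$
Since $\tau_K$ is the smallest of the $\tau_k$, the function $\psi$ is increasing and convex, and $\psi'(1)\le1$. By (2), $\psi(\delta)=\lambda$.

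**Lemma 1.** *Let $P_1,\dots,P_K$ be orthogonal projections in a Euclidean space. For vectors $z_k$, put $e_k=P_kz_k$ and $s=\|\sum_ke_k\|^2/\sum_k\|e_k\|^2$, with $s=1$ if all $e_k$ vanish. Then*
$$
\Big\|\sum_kz_k\Big\|^2-\lambda\sum_k\|z_k\|^2+(1-\lambda)\sum_k\frac{\|z_k-e_k\|^2}{\rho_k}\ge\{\psi(s)-\lambda\}\sum_k\|e_k\|^2 .
$$

*Proof.* The left side equals $W-\lambda\sum_k\|e_k\|^2$, where $W=\|\sum_kz_k\|^2+\sum_k\|z_k-e_k\|^2/\tau_k$. Let $e=\sum_ke_k$. Applying Cauchy–Schwarz to $\|e\|^2=\sum_k\langle P_ke,e_k\rangle$ gives $\sum_k\|P_ke\|^2\ge s\|e\|^2$. Also,
$$
\|e\|^2=\Big\langle e,\sum_kz_k\Big\rangle-\sum_k\langle e-P_ke,z_k-e_k\rangle .
$$
A second application of Cauchy–Schwarz gives
$$
\|e\|^4\le W\Big(\|e\|^2+\sum_k\tau_k\|e-P_ke\|^2\Big)\le W\|e\|^2\Big(1+\sum_k\tau_k-s\tau_K\Big).
$$
Hence $W\ge\psi(s)\sum_k\|e_k\|^2$. ∎

Take the space $\mathbb R$, with $P_j=1$ and the other projections zero. Since $\psi(1)\ge\lambda$, Lemma 1 gives (5).

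We also need the kernel of $P_kP_l$ when $P_k$ is the projection on $\mathcal H_k$ and $k\ne l$. Write $S_v=E(w_kw_k^T\mid g_k=v)$, and let $v=g_k(\omega)$ and $v'=g_l(\omega')$. The kernel with respect to $P$ is
$$
\kappa_{kl}(\omega,\omega')=\frac{w_k(\omega)^TS_v^{-1}\,E(w_kw_l^T1_{\{g_k=v,\,g_l=v'\}})\,S_{v'}^{-1}w_l(\omega')}{p_vp_{v'}} .
$$
Assumption 1 gives
$$
|\kappa_{kl}|\le\Lambda^3. \tag{7}
$$

### A.2. Proofs of Section 4

Let $n_v$ be the number of observations at level $v$. By Chernoff and Bernstein bounds, the following hold with high probability.

- **(C1)** For all $v$, $n_v\le6(np_v+\log n)$.
- **(C2)** Uniformly over levels with $np_v\ge\log^2n$, the sum of $w_kw_k^T$ over the observations at $v$ is $np_v\{S_v+o(1)\}$. Under Assumption 2, the analogous statement holds for the joint second moments of $(w_k,x)$.
- **(C3)** Under Assumption 2, $\|n^{-1}X^TX-I\|\le n^{-1/3}$.

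For (C1), sum the bound $\mathrm{pr}(n_v\ge m)\le(enp_v/m)^m$ over $v$, using $\sum_vp_v=K$.

We use Theorem 4 with $\epsilon/5$ in place of $\epsilon$, and put
$$
\mathcal E(b)=\sum_v\Big(\frac\epsilon4+\frac{3np_v}{\log^4n}\Big)|b_v|^2 .
$$
By (C1), $\mathcal E(b)$ absorbs the error in Theorem 4 together with any further error $O(n^{-1/3})\sum_i|z_i|^2$. In particular, we may restore the terms $i=j$ in the double sum.

*Proof of Theorem 1.* Take $\Gamma(\omega,\omega')=-x(\omega)^Tx(\omega')A$, so that
$$
(1-\lambda)\mathcal A(z)=\Big\|\sum_k\Pi z_k\Big\|^2-\lambda\sum_k\|\Pi z_k\|^2 .
$$
Apply Lemma 1 to the vectors $\Pi(f_k+\xi_k)$ and the projections on $\Pi\mathcal H_k$. The $k$th vector is within distance $\|\xi_k\|$ of $\Pi\mathcal H_k$, and (3) gives $s\ge\delta$. This proves (6).

By (C3), $\|\Pi_n-(I-XX^T/n)\|=O(n^{-1/3})$. Theorem 4 therefore gives, for all $b$,
$$
\|\Pi_nZb\|^2-\lambda\sum_k\|\Pi_nZb^{(k)}\|^2+(1-\lambda)\|b\|^2\ge-\mathcal E(b). \tag{8}
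$$

Call a factor dense if all its levels have $np_v\ge\log^2n$. By Assumption 2, any other factor has $np_v\le\Lambda\log^2n$ at all levels. For such a factor, $\mathcal E(b^{(k)})\le\{\epsilon/4+o(1)\}\|b^{(k)}\|^2$.

Given $b$, define $\tilde b$ by changing only the dense blocks. In each of them, subtract from the predictor its projection on $\mathcal H_k\cap\mathcal F$, and call the resulting predictor $f_k$. Then $\Pi_nZ\tilde b^{(k)}=\Pi_nZb^{(k)}$.

For a dense factor, Assumption 1(i) gives $\sum_vp_v|\tilde b^{(k)}_v|^2\le\Lambda\|f_k\|^2/\rho_k$. So (C2) implies, for every $\beta$,
$$
n^{-1}\|Z\tilde b^{(k)}-X\beta\|^2\ge\|f_k-x^T\beta\|^2-o(1)(\|f_k\|^2+|\beta|^2)\ge\tfrac12\delta\|f_k\|^2 .
$$
The last step uses $\|f_k-x^T\beta\|^2\ge\delta\|f_k\|^2$, which follows from (3), and $|\beta|\le\|f_k\|+\|f_k-x^T\beta\|$. Consequently,
$$
\|\tilde b^{(k)}\|^2+\mathcal E(\tilde b^{(k)})=O(\log^{-2}n)\,\|\Pi_nZb^{(k)}\|^2. \tag{9}
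$$
Applying (8) to $\tilde b$ now gives $M-\lambda M_D\succeq-\{\epsilon/4+o(1)\}M_D$. The first claim follows from (1).

Suppose that all factors are dense. Apply Theorem 4 to the covariates $tw_k$ and the vector $b/t$, for a small fixed $t>0$. We obtain (8) with $\lambda$ arbitrarily close to $\delta$, and with $\|b\|^2$ and $\mathcal E(b)$ multiplied by $t^{-2}$. At $\tilde b$ these terms are negligible by (9). ∎

*Proof of Corollary 1.* (a) Every $f\in\mathcal P_{kl}$ lies in $\mathcal H_k\cap\mathcal H_l$. Let $\|f\|=1$, and choose $b$ so that factor $k$ produces $f$, factor $l$ produces $-f$, and the other blocks vanish. Then $Zb=0$, and Assumptions 1 and 2 give $\|b\|^2\le\Lambda^2(G_k/\rho_k+G_l/\rho_l)$.

Since $f=P_kP_lf$, (7) gives $|f|\le\Lambda^3$. As $\mathcal P_{kl}$ has bounded dimension, $n^{-1}\sum_if(\omega_i)^2\to1$ in probability, uniformly over such $f$.

For the first claim, take $f=uu'$ with $u$ and $u'$ standardized. Then $f\perp\mathcal F$, so $R_k/n\to1$ in probability. For the second claim, a dimension count gives an $f$ that is orthogonal in the sample to the collapsed columns. Proposition 1 applies in both cases.

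(b) Use the orthogonal analysis-of-variance decomposition for the independent variables $g_1,\dots,g_K$. The spaces $\mathcal F$ and $\mathcal H_k$ all split along it. Let $U^0_{kl}$ be the centred part of $U_{kl}$.

In the main effect of $g_k$, the space $\mathcal H_k$ contains everything, while each other $\mathcal H_l$ contributes $U^0_{kl}\subseteq\mathcal F$. In the interaction of $g_k$ and $g_l$, the part of $\mathcal F$ is $U^0_{kl}\otimes U^0_{lk}$. Its complements in the parts of $\mathcal H_k$ and $\mathcal H_l$ are $U_{kl}^\perp\otimes U^0_{lk}$ and $U^0_{kl}\otimes U_{lk}^\perp$, which are orthogonal.

The functions $f_k$ in (3) are thus orthogonal to $\mathcal F$ and to one another. Theorem 1 applies with $\delta=1$. ∎

*Proof of Theorem 2.* The ratio in (1) depends on $b$ only modulo $\mathcal L_r$, so we may take $b$ to be $M$-orthogonal to $\mathcal L_r$. It is then $M$-orthogonal to the first $r$ eigenvectors. Hence
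$$
M_{\mathcal L_r}(b)=b^TMb\ge\lambda_{r+1}b^TM_Db\ge\lambda_{r+1}\sum_kM_{\mathcal L_r}(b^{(k)}),
$$
which proves the first claim.

Now let $\lambda=\lambda_*(1)$. Take $\Gamma_{kk}=0$ and $\Gamma_{kl}=-\psi'(1)\kappa_{kl}/(1-\lambda)$ for $k\neq l$. Apply Lemma 1 to $z=f+\xi$ and the projections on $\mathcal H_k$. It shows that $1-\lambda$ times the left side of (6) is at least
$$
\{\psi(s)-\psi(1)-\psi'(1)(s-1)\}\sum_k\|e_k\|^2,
$$
which is nonnegative by convexity. Theorem 4 gives
$$
\|Zb\|^2-\lambda\sum_k\|Zb^{(k)}\|^2+(1-\lambda)\|b\|^2\ge\psi'(1)\,\mathbf z^TB\mathbf z-\mathcal E(b). \tag{10}
$$
Here $\mathbf z\in\mathbb R^{Kn}$ stacks the vectors $Zb^{(k)}$. The symmetric matrix $B$ has entries $\kappa_{kl}(\omega_i,\omega_j)/n$ for $k\ne l$, and zero otherwise.

By (7), $\|B\|_F\le K\Lambda^3$, so at most $4K^2\Lambda^6/\epsilon^2$ eigenvalues of $B$ are below $-\epsilon/2$. Require $\mathbf z$ to be orthogonal to their eigenvectors, and require $X^TZb^{(k)}=0$ for every $k$. These are at most $r$ linear constraints on $b$.

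Under these constraints, the left side of (10) is $b^T(M-\lambda M_D)b$, and $b^TM_Db=\|\mathbf z\|^2+\|b\|^2$. Using (C2) for the levels with $np_v\ge\log^2n$, we have $\mathcal E(b)\le\{\epsilon/4+o(1)\}b^TM_Db$. The min–max principle gives $\lambda_{r+1}\ge\lambda-\epsilon$.

If all $np_v\ge\log^2n$, then $\|b\|^2+\mathcal E(b)=o(\|\mathbf z\|^2)$. Rescaling the covariates as in the proof of Theorem 1 leaves $B$ unchanged and makes $\lambda$ arbitrarily close to one. ∎

*Proof of Theorem 3.* Fix an integer $m\ge\Lambda D_K/\epsilon$. Call a level $v$ of factor $K$ a star if it has exactly $m$ observations, all in the event in (4), and each of their other levels occurs only once in the sample.

At least $n/(2\Lambda^2)$ levels of factor $K$ give that event mass at least $1/(2\Lambda^2n)$. Every level has probability $O(1/n)$, and every pair of levels has probability $O(1/n^2)$. Hence each of these levels is a star with probability at least
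$$
\binom nm(2\Lambda^2n)^{-m}\{1-o(1)\}(1-Km\Lambda/n)^n,
$$
which is bounded away from zero. Changing one row changes the number of stars by a bounded amount. By the bounded differences inequality, there are at least $c'n$ stars with high probability, for some $c'>0$.

Let $\lambda=\lambda_*(1)$. For each star we construct a vector $b$ supported on its levels. Choose a unit vector $b_v$ such that the values $z_{i,K}=w_{i,K}^Tb_v$ have sum of squares at least $m/(\Lambda D_K)\ge1/\epsilon$. At each other level of the star, take $b$ proportional to $w_{i,k}$, with $z_{i,k}=-\lambda\tau_kz_{i,K}$. Its squared norm there is at most $z_{i,k}^2/\rho_k$. By (2),
$$
\Big(\sum_kz_{i,k}\Big)^2-\lambda\sum_kz_{i,k}^2+(1-\lambda)\sum_{k<K}z_{i,k}^2/\rho_k=0 .
$$
Writing $Q(b)=\|Zb\|^2+\|b\|^2$, we obtain
$$
Q(b)-\lambda\sum_kQ(b^{(k)})\le1\le\epsilon\sum_kQ(b^{(k)}).
$$

Different stars share no levels or observations. Hence $Q(b)\le(\lambda+\epsilon)\sum_kQ(b^{(k)})$ on the whole span of these vectors. If $K(D_0+\dim\mathcal L)<c'n$, that span contains a nonzero $b$ with $X^TZb^{(k)}=0$ and $Mb^{(k)}\perp\mathcal L$ for all $k$. On this $b$ and on its blocks, $M_{\mathcal L}$ equals $Q$. The result follows from (1). ∎

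## B. Proof of the sampling theorem

We first show that the quadratic form is almost nonnegative, in expectation, on vectors that are low-degree polynomials of the design. The only significant loss comes from coefficients whose index contains two cycles. We then approximate the projection on the negative eigenspace by such a polynomial, and bound those coefficients.

Throughout, $C$ denotes constants that do not depend on $n$ or $P$, and $n$ is large.

### B.1. Reduction to rare levels and Poisson counts

Split each level $v$ into $m_v=\lceil np_v/\log^4n\rceil$ sublevels, assigning the $K$ sublabels of a unit uniformly and independently. This preserves Assumption 1.

It also preserves (6). To see this, decompose functions orthogonally according to the set $I$ of sublabels on which they depend, given the original unit. Both terms in (6) split over $I$, and $\Gamma$ acts only on $I=\emptyset$, where the original condition applies. For $I\neq\emptyset$, at most one $f_k$ has a nonzero component, so (5) applies.

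Copying $b_v$ to each sublevel leaves every $z_i$ unchanged and replaces $\|b\|^2$ by $\sum_vm_v|b_v|^2$. It is therefore enough to prove Theorem 4, with right side $-\epsilon\|b\|^2$, when
$$
np_v\le\log^4n\quad\text{for all }v .
$$

Let the counts $N_\omega$ be independent Poisson variables with means $\mu_\omega=nP(\omega)$, and let $|N|=\sum_\omega N_\omega$. Define
$$
H=I+\sum_\omega N_\omega J_\omega^TAJ_\omega+\frac1n\sum_{\omega,\omega'}N_\omega(N_{\omega'}-1_{\{\omega=\omega'\}})J_\omega^T\Gamma(\omega,\omega')J_{\omega'}. \tag{11}
$$
Conditioning on $|N|=n$ recovers the original sample, and this event has probability of order $n^{-1/2}$. So it suffices to show that
$$
\mathrm{pr}\{\lambda_{\min}(H)\le-\epsilon\}=O(n^{-3/4}). \tag{12}
$$

Let $\nabla_\omega F(N)=F(N+1_\omega)-F(N)$. For a multiset $S$ of units, with multiplicities $S_\omega$, put
$$
\hat F(S)=E\prod_\omega\nabla_\omega^{S_\omega}F,\qquad \nu(S)=\prod_\omega\frac{\mu_\omega^{S_\omega}}{S_\omega!}.
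$$
For polynomials in $N$, the expansion in Charlier polynomials gives the Parseval identity (Last & Penrose, 2011)
$$
E(FF')=\sum_S\nu(S)\hat F(S)\hat F'(S). \tag{13}
$$
We also use
$$
\nu(S)\mu_\omega=(S_\omega+1)\nu(S+\omega). \tag{14}
$$
If $F$ has degree at most $d$, then $\hat F(S)=0$ for $|S|>d$, and (13) and (14) give $\sum_\omega\mu_\omega E(\nabla_\omega F)^2\le d\,EF^2$.

Let $V(S)$ be the set of levels of the units in $S$. The incidence graph of $S$ joins each copy of a unit to its $K$ levels. Let $\mathrm{cyc}(S)$ be its number of independent cycles. Finally, set
$$
a=(\log n)^{7/8},\qquad d_0=\lceil\exp\{(\log n)^{15/16}\}\rceil,\qquad d=2d_0=n^{o(1)}.
$$

### B.2. Positivity on polynomial vectors

**Lemma 2.** *If the entries of $b=b(N)$ are polynomials of degree at most $d$, then*
$$
E(b^THb)\ge-d\sum_{S:\,\mathrm{cyc}(S)\ge2}\nu(S)\|\hat b(S)\|^2-n^{-1/3}E\|b\|^2 .
$$

*Proof. Step 1: expansion.* Put $z(\omega)=J_\omega b(N+1_\omega)$. Its coefficient at $S$ is $u_S+\xi_S$, where
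$$
u_S(\omega)=J_\omega\hat b(S),\qquad\xi_S(\omega)=J_\omega\hat b(S+\omega).
$$
Let $\sigma_S^2=\rho_1\sum_vp_v|\hat b_v(S)|^2+\|\xi_S\|^2$, which is at least $\|u_S\|^2+\|\xi_S\|^2$. By (13) and (14),
$$
n\sum_S\nu(S)\sigma_S^2\le\rho_1(\log^4n+d)E\|b\|^2. \tag{15}
$$

Apply the identity $E\{N_\omega F(N)\}=\mu_\omega EF(N+1_\omega)$ once to the second term of (11) and twice to the third. The third term then involves $z(\omega)+\nabla_{\omega'}z(\omega)$ and the same expression with $\omega$ and $\omega'$ exchanged. We have
$$
\sum_{\omega'}P(\omega')E|\nabla_{\omega'}z(\omega)|^2\le(d/n)E|z(\omega)|^2 .
$$
By Cauchy–Schwarz and (15), dropping the differences costs at most $n^{-1/2+o(1)}E\|b\|^2$. Then (13) gives
$$
E(b^THb)\ge E\|b\|^2+n\sum_S\nu(S)\mathcal A(u_S+\xi_S)-n^{-1/2+o(1)}E\|b\|^2. \tag{16}
$$

*Step 2: one coefficient.* Fix $S$ with $|S|\le d$, and drop the subscript $S$. Let $\ell(\omega)$ be the number of levels of $\omega$ in $V(S)$. Define
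$$
f_k=u_k1_{\{g_k\notin V(S)\}}\in\mathcal H_k,\qquad z^\circ=f+\xi1_{\{\ell=0\}},\qquad z^*=(u-f)1_{\{\ell=1\}}+\xi1_{\{\ell\ge1\}}.
$$
Then $u+\xi=z^\circ+z^*+(u-f)1_{\{\ell\ge2\}}$.

Let $\zeta=\Lambda Kd\log^4n/n$. We have $P(\ell\ge1)\le\zeta$. By Assumption 1(ii), given $g_k$, the probability that some other level lies in $V(S)$ is also at most $\zeta$. Hence
$$
\|f1_{\{\ell\ge1\}}\|+\|(u-f)1_{\{\ell\ge2\}}\|+E|z^*(\omega)|\le C\zeta^{1/2}\sigma_S .
$$
These three quantities control, respectively, the cross term between $z^\circ$ and $z^*$ involving $A$, the remainder, and all terms involving both $\Gamma$ and $z^*$. Thus
$$
\mathcal A(u+\xi)\ge\mathcal A(z^\circ)+E\{z^*(\omega)^TAz^*(\omega)\}-C\zeta^{1/2}\sigma_S^2 .
$$

Apply (6) to $z^\circ$. At each $\omega$ with $\ell(\omega)\ge1$, apply (5) to $z^*(\omega)$, with any $j$ such that $g_j(\omega)\in V(S)$. For $k\ne j$ we then have $z^*_k(\omega)=\xi_k(\omega)$. We say that $\omega$ *spares* the level $g_j(\omega)$ and *charges* its other levels. A unit with $\ell(\omega)=0$ charges all its levels. Since $\xi_k(\omega)^2/\rho_k\le|\hat b_{g_k(\omega)}(S+\omega)|^2$,
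$$
n\mathcal A(u+\xi)\ge-\sum_\omega\mu_\omega\sum_{v\text{ charged by }\omega}|\hat b_v(S+\omega)|^2-Cn\zeta^{1/2}\sigma_S^2. \tag{17}
$$
This inequality may be averaged over choices of the spared levels.

*Step 3: counting charges.* Multiply (17) by $\nu(S)$ and sum over $S$. By (14), the charges add up to
$$
\sum_{S'}\nu(S')\sum_vc(S',v)|\hat b_v(S')|^2,
$$
where $c(S',v)\le d$ is the number of copies of units in $S'$ that charge $v$. Each copy that shares levels with another copy may spare any one shared level. By averaging, different copies of the same unit may choose differently.

If $\mathrm{cyc}(S')\le1$, we can arrange that $c(S',v)\le1$ for all $v$, treating each component of the incidence graph separately.

- A component with one unit charges each of its levels once.
- In any other tree component, root the tree at a shared level. Each unit spares its level on the path to the root.
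- In a component with a cycle, orient the cycle. Each unit on it spares the preceding level, and every other unit spares its level on the path to the cycle.

In the last two cases, every spared level is shared. A level is charged only by its parent unit, or by the preceding unit on the cycle.

The charges with $\mathrm{cyc}(S')\le1$ are therefore covered by the term $E\|b\|^2=\sum_{S'}\nu(S')\|\hat b(S')\|^2$ in (16). By (15), the errors in (17) sum to at most $n^{-1/2+o(1)}E\|b\|^2$. ∎

### B.3. A polynomial cutoff

Let $\chi(x)=\Phi\{-(x+3\epsilon/4)\log n\}$, where $\Phi$ is the standard normal distribution function.

**Lemma 3.** *There is a real polynomial $h$ of degree at most $d_0$ such that $h(1)=0$ and*
$$
|h(x)-\chi(x)|\le n^{-10}+\exp(a|x|-d_0^{1/2})\qquad\text{for all }x\in\mathbb R .
$$

*Proof.* With $y=x+3\epsilon/4$,
$$
\chi(x)=\frac12-\frac1\pi\int_0^\infty\frac{\sin(sy)}{s}\exp\Big(-\frac{s^2}{2\log^2n}\Big)ds .
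$$
The range $s>a^2$ contributes at most $\exp\{-(\log n)^{3/2}/2\}$.

We use the classical generating function of Meixner–Pollaczek type,
$$
\exp\{(4a/\pi)\,y\arctan t\}=\sum_{j\ge0}T_j(y)t^j,\qquad|t|<1 .
$$
Each $T_j$ is a real polynomial of degree at most $j$. Since $|\mathrm{Re}\arctan t|<\pi/4$ on the disc, Cauchy's estimate gives $|T_j(y)|\le e^{a|y|}$.

At $t=\mathrm i\tanh\{\pi s/(4a)\}$ the series equals $e^{\mathrm isy}$. For $0\le s\le a^2$ we have $|t|\le\min(s,1-e^{-2a})$. Truncating at degree $d_0$ and taking imaginary parts therefore approximates $\sin(sy)$ to within
$$
s\exp(a|y|+2a-d_0e^{-2a}).
$$
Substitute this approximation in the integral over $[0,a^2]$, to obtain a polynomial $h_0$. Since $d_0e^{-2a}$ is much larger than $d_0^{1/2}$, the polynomial $h_0$ satisfies the required bound with half the error. Also $h_0(1)=o(n^{-10})$, so $h=h_0-h_0(1)$ is as required. ∎

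### B.4. Coefficients with two cycles

For $1\le t\le t_1=n^{9/10}$, define a thinned model as follows. Keep each level independently with probability $1/t$. A unit has Poisson mean $t^{K-1}\mu_\omega$ if all its levels are kept, and mean zero otherwise. Let $H_t$ be (11) with $1/n$ replaced by $t/n$. Then $H_1=H$ and $E|N|=n/t$.

Let $R_t$ be the maximum of $|h-\chi|$ over the spectrum of $H_t$.

**Lemma 4.** *Uniformly in $1\le t\le t_1$,*
$$
E\{(1+|N|)(1+\|H_t\|)R_t^2\}\le n^{-5},\qquad E\|h(H_t)\|_F^2\le Cn/t .
$$

*Proof.* If $\Delta$ is the largest count at a level, then $\|H_t\|\le1+C\Delta(1+t|N|/n)$.

Let $\mathcal G_1$ be the event that the kept levels of each factor have total probability at most $2/t$. On $\mathcal G_1$, and given the kept levels, Assumption 1(ii) shows that the count at level $v$ is Poisson with mean at most $2^K\Lambda np_v$. Likewise, $|N|$ has mean at most $2^K\Lambda n/t$. Let $\mathcal G=\mathcal G_1\cap\{|N|\le2^{K+1}\Lambda n/t\}$. Since $tp_v\le n^{-1/10}\log^4n$, Chernoff bounds give $\mathrm{pr}(\mathcal G^c)\le\exp(-n^{1/11})$.

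On $\mathcal G$ we have $\|H_t\|\le1+C\Delta\le Cn$. Summing Poisson moment generating functions over levels gives
$$
E(e^{Ca\Delta}1_{\mathcal G_1})\le1+\sum_v\{\exp(2^K\Lambda np_ve^{Ca})-1\}\le\exp(e^{C'a})
$$
for a constant $C'$. As $e^{C'a}=o(d_0^{1/2})$, Lemma 3 shows that $\mathcal G$ contributes $O(n^{-18})$ to the first expectation.

Since $|h|\le2$ on $[-1,1]$, Chebyshev's growth bound gives $|h(x)|\le2(2+2|x|)^{d_0}$ for all $x$. Moreover, $|N|$ is stochastically dominated by a Poisson variable of mean $n^K$. The variable in the first expectation therefore has second moment at most $n^{Cd_0}=\exp(n^{o(1)})$. By Cauchy–Schwarz, the contribution of $\mathcal G^c$ is negligible.

Finally, $H_t-I$ has rank at most $K|N|$ and $h(1)=0$. Hence $\|h(H_t)\|_F^2\le K|N|(1+R_t)^2$, which gives the second bound. ∎

**Lemma 5.** *For $F=h(H)$,*
$$
\sum_{S:\,\mathrm{cyc}(S)\ge2}\nu(S)\|\hat F(S)\|_F^2\le n^{-4/5+o(1)} .
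$$

*Proof.* Fix levels $v$ and $v'$. For a multiset $S$, let $V_S=V(S)\cup\{v,v'\}$. Let $\mathrm{com}(S)\geq1$ be the number of components of its incidence graph with $v$ and $v'$ included as vertices. Euler's formula gives
$$
(K-1)|S|-|V_S|=\mathrm{cyc}(S)-\mathrm{com}(S). \tag{18}
$$
Let $c_{Svv'}(t)$ be the expectation of $\prod_\omega\nabla_\omega^{S_\omega}h(H_t)_{vv'}$, given that all levels in $V_S$ are kept. We claim that it is a polynomial in $t$ of degree at most $Kd$, divisible by $t^{\mathrm{com}(S)-1}$.

To see this, expand $h(H_t)_{vv'}$ into products of the terms in (11). A product with $j\le d_0$ terms involving $\Gamma$ carries a factor $t^j$. If its $(v,v')$ block is nonzero, its units together with $v$ and $v'$ form at most $j+1$ components, because only a term involving $\Gamma$ can move between unconnected units.

The polynomial in $N$ attached to this product vanishes when the count of any of its units is zero. It is therefore a combination of falling-factorial monomials $\prod_\omega(N_\omega)_{T_\omega}$, where the multiset $T$ has exactly those units as its support and $|T|\le d$.

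Such a monomial contributes only if $S\subseteq T$. Its contribution is then a constant multiple of $t$ to the power
$$
j+(K-1)(|T|-|S|)-(|V_T|-|V_S|).
$$
This exponent is at most $Kd$. By (18), it equals
$$
j-\mathrm{com}(T)+\mathrm{com}(S)+\mathrm{cyc}(T)-\mathrm{cyc}(S)\ge\mathrm{com}(S)-1 .
$$
This proves the claim.

Now define
$$
\Psi(t)=\sum_{v,v'}\ \sum_{S:\,\mathrm{cyc}(S)\ge2}\nu(S)\,t^{\mathrm{cyc}(S)-\mathrm{com}(S)}\|c_{Svv'}(t)\|_F^2 .
$$
The sum in the lemma is $\Psi(1)$. Apply (13) given the kept levels, and then average over them. By (18) and Jensen's inequality, $\Psi(t)\le E\|h(H_t)\|_F^2$. By Lemma 4, $\Psi(t)\le Cn/t$ on $[1,t_1]$.

Every term of $\Psi$ is divisible by $t^{\mathrm{cyc}(S)+\mathrm{com}(S)-2}$, and hence by $t$. Thus $\Psi(t)/t$ is a polynomial of degree at most $m=3Kd$. On $[t_1/m^2,t_1]$ it lies between $0$ and $Cnm^4/t_1^2$. By Chebyshev's growth bound, extending the interval to $[0,t_1]$ increases its maximum modulus by a factor of at most
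$$
\cosh\big[m\,\mathrm{arcosh}\{1+2/(m^2-1)\}\big]\le6 .
$$
Hence $\Psi(1)\le Cnm^4/t_1^2=n^{-4/5+o(1)}$. ∎

### B.5. Completion of the proof

Apply Lemma 2 to each column of $h(H)$ and sum over the columns. Since $n^{-1/3}\le\epsilon/2$, Lemma 5 gives
$$
E\,\mathrm{tr}\{h(H)^2(H+\tfrac12\epsilon I)\}\ge-n^{-3/4}. \tag{19}
$$

Consider first the eigenvalues $x\ge-\epsilon/2$. Those equal to one contribute nothing, and there are at most $K|N|$ others. For these, $h(x)^2\le2\chi(x)^2+2R_1^2$. Moreover, $\chi(x)^2(x+\epsilon/2)$ is uniformly smaller than any power of $1/n$. By Lemma 4, their expected contribution to the trace is $O(n^{-5})$.

All remaining eigenvalues make nonpositive contributions. If $R_1\le1/4$, an eigenvalue $x\le-\epsilon$ has $h(x)\ge1/4$ and contributes at most $-\epsilon/32$. So (19) implies
$$
\frac\epsilon{32}\,\mathrm{pr}\{\lambda_{\min}(H)\le-\epsilon,\ R_1\le1/4\}\le n^{-3/4}+O(n^{-5}).
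$$
Lemma 4 also gives $\mathrm{pr}(R_1>1/4)\le16n^{-5}$. This proves (12), and hence Theorem 4. ∎
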